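# Sharp bounds on the value of dynamic attention for mean-variance portfolio selection in a hidden Markov model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much attention to news can be worth in the mean-variance model of Zhang, Jin, Wei and Yin. Consider one stock with nonnegative risk premia, regime-independent volatility and interest rate, and an investor with risk aversion $\gamma$ who uses the time-consistent portfolio. Suppose there are two regimes, with total switching rate $q$ and a stationary prior. Then no attention law depending on time and belief raises her value, before fees, by more than $(1/24+qT/64)/\gamma$, however large the premia and however precise the news. Both constants are best possible, and we find their exact counterparts for bull–bear markets with positive expected premium. If the regime never switches, the bound $1/(24\gamma)$ holds for any number of regimes, and for attention and fees that depend on the whole news history. Examples show how the bounds fail outside these settings.

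**Keywords:** Mean-variance; Dynamic attention; Value of information; Wonham filter; Sharp martingale inequality.

## 1 Introduction

The mean-variance (MV, for short) problem of Markowitz [9] has two standard dynamic versions. A precommitted investor optimizes once, at the initial time [16]. A time-consistent investor plays an equilibrium against her later selves [3, 4]. For smooth, uniformly elliptic problems, first-order convergence of discrete-time equilibria to a given regular equilibrium was recently proved in [6].

Andrei and Hasler [1] let an investor choose the precision of her news at each instant. Zhang, Jin, Wei and Yin [14] brought this control into time-consistent MV selection with a hidden Markov chain and treated the resulting problem by Markov chain approximation. In their computations the investor's value rises as information becomes cheaper. They do not ask how far it can rise.

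The value of information has been studied in other portfolio models. For growth-optimal investment it is bounded by mutual information [2]. A trace formula for an MV optimizer is given in [10], and attentive, price-observing and naive investors are compared in [11]. We know of no earlier bound for the model of [14] that is uniform over attention laws and over the size of the premia.

In this paper we find such bounds, with optimal constants. The interest rate is constant, and there is one stock unless stated otherwise.

- **Two regimes.** Consider a bull–bear market with a stationary prior and positive expected premium. Every attention law depending on time and belief is worth at most $(A+BqT)/\gamma$ before fees. The constants are explicit, do not change when the premia are scaled, and cannot be lowered (Theorem 5). For nonnegative premia and a common volatility, their suprema are $1/24$ and $1/64$ (Theorem 6).
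- **No switching.** For nonnegative premia and a common volatility, the bound $1/(24\gamma)$ holds for any number of regimes and any news-dependent attention and fee (Theorem 8). In the same markets, news can multiply the exponential term in the precommitted value by at most $2/\sqrt e$, and this factor is sharp (Theorem 9).
- **Limits of the bounds.** Under switching, attention that remembers past news can be worth an amount exponential in $qT$. With two stocks, or three switching regimes, no bound is uniform in the premia (Section 5).

The extremal attention laws look for conclusive bad news and otherwise hold the belief at a threshold. Signals of this jump type are optimal in other information problems [7, 15]. Our upper bounds use the coincidence argument of Karlin and McGregor [8] and Burkholder's method of special functions [5].

Section 2 sets up the model. Section 3 treats two switching regimes, and Section 4 treats a constant hidden regime. Section 5 gives examples and Section 6 concludes. The longer proofs are in the appendices.

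## 2 Model

We use the completely observed system of [14], with time-independent coefficients. The interest rate is constant, and we take it to be zero by measuring wealth in time-$T$ money. A hidden chain $\alpha$ on $\{1,\dots,m\}$ has generator $Q=(q^{ij})$. In regime $i$ the stock has risk premium $\theta_i$ and volatility $\sigma_i>0$, and the news signal has drift $\zeta_i$.

Under attention $\pi\ge0$, the Wonham filter [13] and the estimated wealth satisfy
$$
d\varphi^i=\sum_jq^{ji}\varphi^j\,dt+\sqrt\pi\,\varphi^i\Big(\zeta_i-\sum_j\zeta_j\varphi^j\Big)dW_2, \tag{1}
$$
$$
dX=\theta(\varphi)u\,dt+\sigma(\varphi)u\,dW_1,\qquad X_0=x. \tag{2}
$$
Here $W_1,W_2$ are independent Brownian motions, $u\ge0$ is the amount held in the stock, $\theta(\varphi)=\sum_i\theta_i\varphi^i$ and $\sigma(\varphi)=\sum_i\sigma_i\varphi^i$. The prior $\varphi_0$ is deterministic.

**Definition 1.** An *attention rule* is a bounded progressively measurable process $\pi\ge0$, together with a solution $\varphi$ of (1), such that $(\pi,\varphi)$ is independent of $W_1$. It is a *closed-loop law* if $\pi_t=\pi(t,\varphi_t)$ for a bounded Borel function for which (1) has a weak solution, unique in law, from every initial time and belief. A *fee* is a bounded random variable $C\ge0$ determined by the path of $(\pi,\varphi)$.

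In [14], attention takes values in an arbitrary interval $[\epsilon,M]$ with $\epsilon>0$. Our upper bounds hold for all such intervals. The rules in our lower bounds may vanish, but they can be replaced by $\max(\pi,\epsilon)$. By Gronwall's inequality this changes the belief by $o(1)$ in $L^2$ as $\epsilon\to0$, so all our suprema are unaffected.

At time $t$ the investor maximizes
$$
J_t=\mathsf E_t[X_T-C]-\frac\gamma2\mathsf{Var}_t[X_T-C].
$$
A portfolio law is an *equilibrium* if, at every time $t$ and state, switching to another bounded continuous law on $[t,t+\eta)$ raises $J_t$ by at most $o(\eta)$. Put
$$
S(\varphi)=\frac{\theta(\varphi)^+}{\sigma(\varphi)},\qquad S_t=S(\varphi_t),\qquad R=\int_0^TS_t^2\,dt .
$$
The next lemma is the zero-correlation case of the solution of Basak and Chabakauri [3].

**Lemma 2.** *Fix an attention rule and a fee. Among bounded continuous laws $u(t,\varphi)$, the equilibrium portfolio is $u=S/(\gamma\sigma)$. Its value is*
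$$
J_0=x+\frac1{2\gamma}\big(\mathsf ER-2\gamma\,\mathsf EC-\mathsf{Var}(R-\gamma C)\big). \tag{3}
$$

*Proof.* Suppose a law that ignores wealth is used after $t+\eta$. Neither the later gain nor the fee depends on the portfolio $u$ held on $[t,t+\eta)$.

The gain on this interval is $\eta\theta u+o(\eta)$ in $L^2$, plus a stochastic integral of variance $\eta\sigma^2u^2+o(\eta)$. Since $W_1$ is independent of $(\pi,\varphi)$, this integral is uncorrelated with the fee and with the later gain. So the part of $J_t$ that depends on $u$ is
$$
\eta\Big(\theta u-\frac\gamma2\sigma^2u^2\Big)+o(\eta).
$$
The bracket has the unique maximizer $S/(\gamma\sigma)$ over $u\geq 0$. For this law, $\gamma(X_T-x)=R+\int_0^TS\,dW_1$. Given $(\pi,\varphi)$, the integral has mean zero and variance $R$, which gives (3). ∎

Without news the belief is the deterministic path $\mathsf E\varphi_t$. The value is then $x+R^0/(2\gamma)$, where $R^0=\int_0^TS(\mathsf E\varphi_t)^2dt$. We define the *value of attention* by
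$$
\mathcal V(\pi)=\frac1{2\gamma}\big(\mathsf ER-R^0-\mathsf{Var}R\big). \tag{4}
$$
It is the largest lump sum that the investor would pay at time $0$ for the rule $\pi$.

**Problem 1.** How large can $\mathcal V(\pi)$ be?

**Remark 1.** We do not require attention itself to be chosen in equilibrium. Our bounds therefore cover every equilibrium of [14] with free attention whose laws ignore wealth and whose portfolio law is bounded and continuous. Wealth-dependent attention and fees, which [14] also allows, are covered only in Theorem 9. All results concern the system (1)–(2), in which returns are not used for filtering and an investor without news bears no estimation risk.

## 3 Two switching regimes

Let $m=2$. Write $\varphi=\varphi^1$, $q=q^{12}+q^{21}$ and $\zeta=\zeta_1-\zeta_2\ne0$. Then
$$
d\varphi=q(\bar p-\varphi)\,dt+\sqrt\pi\,\zeta\varphi(1-\varphi)\,dW_2,\qquad\varphi_0=p\in(0,1),
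$$
where $\bar p=q^{21}/q$. If $q=0$ we set $\bar p=p$. Let $p_t=\mathsf E\varphi_t$. Itô's formula for $\varphi^2$ gives
$$
\mathsf E\int_0^T\pi\zeta^2\varphi^2(1-\varphi)^2dt\le1+2qT. \tag{5}
$$

We use two conditions.

**(A1)** Regime 1 is a bull regime: $S(1)>S(0)$ and $\sigma_1\le\sigma_2$.

**(A2)** The prior is stationary and the expected premium is positive: $p=\bar p$ and $\theta(p)>0$.

The bear premium $\theta_2$ may be negative. Define
$$
\rho(\varphi)=S(\varphi)^2-S(0)^2,\qquad f(\varphi)=\frac{\varphi}{\rho(\varphi)}\quad\text{on }\{\rho>0\}.
$$

Under (A1), $f$ is smooth, strictly decreasing and strictly convex. To see this, let $\omega=\sigma(\varphi)/\sigma_2$, which is positive, affine and nonincreasing. Then $\theta/\sigma=s_2+c\varphi/\omega$, with $s_2=\theta_2/\sigma_2$ and a constant $c>0$.

- If $s_2\ge0$, then $1/f=(c/\omega)(2s_2+c\varphi/\omega)$ is strictly increasing. Also $f=\omega^2/[c(2s_2\omega+c\varphi)]$ is the square of an affine function divided by a positive, nonproportional affine function. So it is strictly convex.
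- If $s_2<0$, let $\varphi_*\in(0,1)$ be the zero of $\theta$. On $(\varphi_*,1]$, the function $f$ is a positive multiple of
$$
\frac{\omega^2}{\varphi-\varphi_*}+\varphi_*\Big(\frac{\omega}{\varphi-\varphi_*}\Big)^2.
$$
Both terms are strictly decreasing and strictly convex.

In particular, $\rho(\varphi)/\varphi$ and $\rho$ are nondecreasing on $(0,1]$.

### 3.1 A covariance inequality

The following lemma bounds from below the variance that any closed-loop law must create.

**Lemma 3.** *Assume (A1), let $\pi$ be a closed-loop law, and put $b_t=\mathsf E\rho(\varphi_t)/p_t$. For $s\le t$,*
$$
\mathsf{Cov}\big(\rho(\varphi_s),\rho(\varphi_t)\big)\ge b_te^{-q(t-s)}\,\mathsf{Cov}\big(\rho(\varphi_s),\varphi_s\big). \tag{6}
$$

*Proof.* Fix $t$. For the belief started from $y$ at time $r\le t$, let
$$
h(r,y)=\mathsf E_{r,y}\rho(\varphi_t),\qquad\mu(r,y)=\mathsf E_{r,y}\varphi_t=\bar p+e^{-q(t-r)}(y-\bar p).
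$$
Start independent copies $\varphi,\varphi'$ at time $s$ from $y>y'$. Let $\nu$ be their first meeting time, capped at $t$.

In the joint filtration, $\mathsf E[\rho(\varphi_t)\mid\mathcal F_r]$ and $\mu(r,\varphi'_r)$ are independent bounded martingales, so their product is a martingale. Solutions of a well-posed martingale problem are strong Markov [12, Section 6.2]. Hence the first factor equals $h(\nu,\varphi_\nu)$ at time $\nu$. The same holds with the copies exchanged, and optional stopping gives
$$
h(s,y)\mu(s,y')-h(s,y')\mu(s,y)
=\mathsf E\big[h(\nu,\varphi_\nu)\mu(\nu,\varphi'_\nu)-h(\nu,\varphi'_\nu)\mu(\nu,\varphi_\nu)\big].
$$
If the copies have met, the integrand vanishes. Otherwise $\nu=t$ and $\varphi_t>\varphi_t'$, and the integrand is $\rho(\varphi_t)\varphi'_t-\rho(\varphi'_t)\varphi_t\ge0$. Thus $h(s,\cdot)/\mu(s,\cdot)$ is nondecreasing where $\mu>0$. Where $\mu=0$ we also have $h=0$.

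Let $k=h(s,\cdot)-b_t\mu(s,\cdot)$. There is therefore a point $y_0$ with $k\le0$ to its left and $k\ge0$ to its right. Since $\mathsf Ek(\varphi_s)=0$,
$$
\mathsf{Cov}\big(\rho(\varphi_s),k(\varphi_s)\big)=\mathsf E\big[(\rho(\varphi_s)-\rho(y_0))\,k(\varphi_s)\big]\ge0 .
$$
By the Markov property, this is (6). ∎

For a continuous function $b$ define
$$
\kappa_s=\int_s^Te^{-q(t-s)}b_t\,dt,\qquad\text{so that}\qquad b=q\kappa-\kappa',\quad\kappa_T=0. \tag{7}
$$
Integrating (6) over $s<t$ and substituting in (4) gives
$$
2\gamma\mathcal V(\pi)\le\int_0^T\Big[\mathsf E\rho(\varphi_s)-\rho(p_s)-2\kappa_s\,\mathsf{Cov}\big(\rho(\varphi_s),\varphi_s\big)\Big]ds. \tag{8}
$$

### 3.2 Threshold laws and the sharp bound

Under (A1) and (A2), define
$$
\chi(\ell)=1-\frac{f(\ell)}{f(p)},\qquad p\le\ell\le1.
$$
This function is increasing and strictly concave, with $\chi(p)=0$. Inequality (6) would be an equality if the belief took only two values, $0$ and some $\ell_t$. The next laws approach that situation.

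**Lemma 4.** *Assume (A1) and (A2). Let $\ell:[0,T]\to[p,1]$ be continuous and nondecreasing, and set*
$$
\pi_n(t,\varphi)=n^2\big((\ell_t-\varphi)^+\big)^2 .
$$
*Then $\varphi_t\le\ell_t$, and $\varphi_t(\ell_t-\varphi_t)\to0$ in $dt\otimes d\mathsf P$-measure as $n\to\infty$. With $b_t=1/f(\ell_t)$ and $\kappa$ as in (7),*
$$
2\gamma\mathcal V(\pi_n)\to p\int_0^Tb_s\big[\chi(\ell_s)-2\kappa_s(\ell_s-p)\big]ds. \tag{9}
$$

*Proof.* The belief equation has coefficients that are Lipschitz in $\varphi$, so $\pi_n$ is a closed-loop law. Above $\ell_t$ there is no noise and the drift is nonpositive. Since $\ell$ is nondecreasing, $\varphi_t\le\ell_t$. By (5),
$$
\mathsf E\int_0^T\varphi^2(\ell-\varphi)^4dt=O(n^{-2}),
$$
which gives the convergence in measure.

It follows that $\rho(\varphi_t)-b_t\varphi_t\to0$ in $L^2(dt\otimes d\mathsf P)$ and that $\mathsf{Var}\,\varphi_t\to p(\ell_t-p)$ in $L^1(dt)$. For $s\le t$ we have $\mathsf{Cov}(\varphi_s,\varphi_t)=e^{-q(t-s)}\mathsf{Var}\,\varphi_s$. Hence
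$$
\mathsf ER-R^0\to\int_0^T(pb_s-\rho(p))\,ds,\qquad\mathsf{Var}R\to2p\int_0^Tb_s\kappa_s(\ell_s-p)\,ds.
$$
Finally, $pb_s-\rho(p)=pb_s\chi(\ell_s)$. ∎

Now define
$$
A=\frac p8\int_p^1\chi'(\ell)^2d\ell,\qquad B=\frac p{16}\max_{p<\ell\le1}\frac{\chi(\ell)^2}{\ell-p}. \tag{10}
$$
Multiplying both premia by $\lambda>0$ divides $f$ by $\lambda^2$ and leaves $\chi$, $A$ and $B$ unchanged. We call this *scaling the premia*. The next two theorems are proved in Appendices A and B.

**Theorem 5.** *Assume (A1) and (A2). Every closed-loop law satisfies*
$$
\gamma\mathcal V(\pi)\le A+BqT. \tag{11}
$$
*Moreover, with suprema taken over closed-loop laws, the following hold.*

1. *If $\int_0^Te^{-qt}dt\ge|f'(p)|/2$, then $\sup_\pi\gamma\mathcal V(\pi)\ge A$. This condition holds once the premia are scaled up far enough. In particular, the supremum equals $A$ when $q=0$ and $T\ge|f'(p)|/2$.*
2. *If $q>0$, the premia can be scaled so that $\sup_\pi\gamma\mathcal V(\pi)\ge B(qT+1-e^{-qT})$ for every $T$.*

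Thus neither constant in (11) can be lowered. For every $q$ and $T$, the supremum over laws and scalings lies between $\max(A,BqT)$ and $A+BqT$.

**Theorem 6.** *Let $\sigma_1=\sigma_2$ and $\theta_1>\theta_2\ge0$. If $p\ge\bar p$, every closed-loop law satisfies*
$$
\mathcal V(\pi)\le\frac1\gamma\Big(\frac1{24}+\frac{qT}{64}\Big),
$$
*and neither constant can be lowered. For an arbitrary prior, the inequality holds with $1/10$ in place of $1/24$.*

**Remark 2.** The slope $1/64$ is approached however attention is chosen. By (5), the proof of (9) with $\ell\equiv1$ applies to all rules with values in a fixed interval $[\epsilon,M]$, as $|\zeta|\to\infty$. Take $\sigma_1=\sigma_2$, $\theta_2=0$ and $p=\bar p=1/2$.

- If $S(1)^2=q/4$, then $\gamma\mathcal V\to(qT+1-e^{-qT})/64$.
- If $q=0$ and $S(1)^2T=1/2$, then $\gamma\mathcal V\to1/32$.

These limits hold in particular along any family of wealth-independent equilibrium attention laws. We do not claim that the threshold laws approaching $1/24$ are equilibrium choices of attention.

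## 4 A constant hidden regime

In this section $m$ is arbitrary, and we assume the following.

**(A3)** $Q=0$, the $\sigma_i$ are equal, and all $\theta_i\ge0$.

Then $S_t$ is a bounded nonnegative martingale and $R^0=S_0^2T$. It need not be Markov, so Lemma 3 is not available.

### 4.1 The time-consistent investor

**Lemma 7.** *Let $S$ be a nonnegative càdlàg martingale with deterministic $S_0$. For every $c\in\mathbb R$,*
$$
\mathsf E\Big[\Big(\Big(c-\int_0^TS_t^2dt\Big)^+\Big)^2\Big]\ge\frac34\big((c-S_0^2T)^+\big)^2. \tag{12}
$$

*Proof.* For $\tau,s\ge0$ define the continuous function
$$
F(\tau,s,c)=\begin{cases}c^2-\dfrac2{\sqrt3}\,s\sqrt\tau\,c^{3/2},&c>3s^2\tau,\\[2mm]\dfrac34\big((c-s^2\tau)^+\big)^2,&c\le3s^2\tau.\end{cases}
$$
For $c,\tau>0$, the first expression is the tangent line in $s$ to the second at its inflection point $s=\sqrt{c/(3\tau)}$. Therefore $F$ is convex in $s$ and dominates the second expression everywhere. Also $F(0,s,c)=(c^+)^2$.

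The quantity $-F_\tau-s^2F_c$ vanishes in the second region. In the first it equals
$$
\frac{s\sqrt c}{\sqrt{3\tau}}\big(\sqrt c-s\sqrt{3\tau}\big)^2\ge0 .
$$
So $r\mapsto F(\tau-r,s,c-s^2r)$ is nondecreasing on $[0,\tau]$.

Let $t_k=kT/n$ and $c_k=c-(T/n)\sum_{j<k}S_{t_j}^2$, so that $c_{k+1}$ is known at time $t_k$. Jensen's inequality and this monotonicity give
$$
\mathsf E\big[F(T-t_{k+1},S_{t_{k+1}},c_{k+1})\mid\mathcal F_{t_k}\big]\ge F(T-t_{k+1},S_{t_k},c_{k+1})\ge F(T-t_k,S_{t_k},c_k).
$$
Hence $\mathsf E(c_n^+)^2\ge F(T,S_0,c)$. The Riemann sums converge almost surely, and bounded convergence gives (12). ∎

The MV criterion is not monotone, so a random fee can raise it. Because (12) involves only the shortfall below $c$, it covers fees as well.

**Theorem 8.** *Assume (A3). For every attention rule and every fee, the equilibrium portfolio has value*
$$
J_0\le x+\frac{S_0^2T}{2\gamma}+\frac1{24\gamma}.
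$$
*The constant $1/24$ is best possible, and so is the constant $3/4$ in (12).*

*Proof.* Put $Y=R-\gamma C\le R$ and $c=\mathsf EY+1/2$. By (3) and (12),
$$
2\gamma(J_0-x)\le\mathsf EY-\mathsf{Var}Y=c-\frac14-\mathsf E(c-Y)^2\le c-\frac14-\frac34\big((c-R^0)^+\big)^2 .
$$
The maximum of the right side over $c$ is $R^0+\frac13-\frac14=R^0+\frac1{12}$.

For sharpness, take two regimes with $\theta_2=0$. Then $\chi(\ell)=1-p/\ell$ and $A=(1-p^3)/24$. Apply part 1 of Theorem 5 and let $p\to0$. A larger constant in (12) would give a smaller constant here, which is impossible. ∎

### 4.2 The precommitted investor

The convergence proof in [14] works with values optimized over all controls, that is, with precommitted values. Without news the precommitted value is $x+(e^{S_0^2T}-1)/(2\gamma)$ [16]. The following theorem, proved in Appendix C, shows how far news can raise it.

**Theorem 9.** *Assume (A3). Let $\pi$ be bounded and $u$ square integrable, both progressively measurable, and let $C\ge0$ be square integrable. All three may depend on wealth. Then*
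$$
J_0\le x+\frac1{2\gamma}\Big(\frac2{\sqrt e}\,e^{S_0^2T}-1\Big).
$$
*Whenever $S_0^2T\ge1/2$, the right side is the supremum of $J_0$ over these controls and over two-regime markets satisfying (A3) with the given $S_0$.*

So news can be worth an amount exponential in $S_0^2T$ to a precommitted investor, in the same markets where Theorem 8 caps its worth to a time-consistent investor at $1/(24\gamma)$.

## 5 Examples

**Example 1 (a negative bear premium).** Assume (A2), $\sigma_1=\sigma_2$ and $\theta_2\le0$. Put $\delta=-\theta_2/\theta(p)$ and $w=\theta(p)/\theta_1$. In the variable $y=\theta(\ell)/\theta(p)$ we have $\chi=1-(y+\delta)/((1+\delta)y^2)$, and (10) gives
$$
A=\frac1{8(1+\delta)}\Big[\frac{1-w^3}3+\delta(1-w^4)+\frac45\delta^2(1-w^5)\Big].
$$
For instance, $\theta_2=-\theta_1$ and $p=3/4$ give $A=79/360$ and $B\approx0.088$, whatever the Sharpe ratio. For fixed $\theta_2<0<\theta_1$, the constant $A$ tends to infinity as $\theta(p)\downarrow0$. By Theorem 5, the sign condition on the premia in Theorems 6 and 8 cannot be dropped.

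**Example 2 (attention with memory).** Let $S(\varphi)=\Theta\varphi$, $p=\bar p=1/2$ and $qT\ge100$. We show that for some $\Theta$ and some attention rule,
$$
\gamma\mathcal V\ge e^{qT/36}/1024 .
$$
Hence the closed-loop condition in Theorems 5 and 6 is essential.

Consider the continuous process
$$
Y_t=\int_0^t\varphi_r^2\,dr+\int_t^T\Big(\tfrac12+e^{-q(r-t)}\big(\varphi_t-\tfrac12\big)\Big)^2dr,\qquad Y_0=\frac T4 .
$$
Use constant attention $n$ until $Y$ reaches $T/3$, and no attention afterwards. If the level is reached, $Y$ stays there and $R=\Theta^2T/3$. Otherwise $0\le R<\Theta^2T/3$.

Under constant attention, $\mathsf E(\varphi_t-I_{\{\alpha_t=1\}})^2=\mathsf E\varphi_t(1-\varphi_t)$. By (5), as $n\to\infty$, the integral $\int_0^T\varphi^2dt$ converges in probability to the time $L$ spent in regime 1. The symmetric matrix $Q-\mathrm{diag}(q/3,0)$ has largest eigenvalue $q(\sqrt{10}-4)/6\le-5q/36$. The Feynman–Kac formula gives
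$$
\mathsf P(L\le T/3)\le e^{qT/9}\,\mathsf Ee^{-qL/3}\le e^{-qT/36}.
$$
For large $n$, the level is therefore missed with probability at most $\eta=2e^{-qT/36}\le1/8$. Then $\mathsf ER-R^0\ge\Theta^2T/24$ and $\mathsf{Var}R\le\eta\,\Theta^4T^2/9$. Choosing $\Theta^2T=3/(16\eta)$ gives $2\gamma\mathcal V\ge1/(256\eta)$, as claimed.

**Example 3 (two stocks).** Let $m=2$, $Q=0$ and $p=1/2$. Take two stocks with independent noises and unit volatility. Stock $i$ has premium $\Theta$ in regime $i$ and premium zero otherwise. The proof of Lemma 2 applies with $S^2=\Theta^2(\varphi^2+(1-\varphi)^2)$.

As constant attention tends to infinity, (5) gives $R\to\Theta^2T$ in $L^2$. Thus $\gamma\mathcal V\to\Theta^2T/4$. News about which stock to hold has unbounded value, unlike news about how much of one stock to hold.

**Example 4 (three switching regimes).** Take one stock with unit volatility and premia $(a\Theta,\Theta,0)$. The only transition is from regime 2 to regime 3, at rate $q>0$. Let the prior be $(1/2,1/2,0)$, let $\zeta_1\ne\zeta_2$, and choose $a>0$ with $a^2T=\int_0^Te^{-2qt}dt$.

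Use attention $n^2$ on $[0,1/n]$ and none afterwards. As $n\to\infty$ the initial regime is revealed, so $S_t$ tends to $a\Theta$ or to $\Theta e^{-qt}$, with equal probabilities. Both paths give the same $R$. Hence $\mathsf{Var}R\to0$ and
$$
\gamma\mathcal V\to\frac{\Theta^2}8\int_0^T(a-e^{-qt})^2dt,
$$
which is unbounded in $\Theta$.

## 6 Concluding remarks

Under the conditions of Theorems 5, 6 and 8, the value of attention to a time-consistent MV investor stays bounded as the news becomes more precise and the premia are scaled up. The bounds grow with the horizon only through regime switching. Since they do not involve wealth, neither does the lump sum that such attention can justify.

Two questions remain open. When attention must itself be an equilibrium choice, we do not know whether $1/24$ can be lowered towards the value $1/32$ of Remark 2. We also have no time-consistent bound for attention or fees that depend on wealth.

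## References

[1] D. Andrei and M. Hasler. Dynamic attention behavior under return predictability. *Management Science* 66, 2020.

[2] A. R. Barron and T. M. Cover. A bound on the financial value of information. *IEEE Transactions on Information Theory* 34, 1988.

[3] S. Basak and G. Chabakauri. Dynamic mean-variance asset allocation. *Review of Financial Studies* 23, 2010.

[4] T. Björk, M. Khapko and A. Murgoci. On time-inconsistent stochastic control in continuous time. *Finance and Stochastics* 21, 2017.

[5] D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability* 12, 1984.

[6] S. Desmettre. Quantitative convergence of Markov equilibria for time-inconsistent controlled diffusions. arXiv:2610.18376, 2026.

[7] J. C. Ely. Beeps. *American Economic Review* 107, 2017.

[8] S. Karlin and J. McGregor. Coincidence probabilities. *Pacific Journal of Mathematics* 9, 1959.

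[9] H. Markowitz. Portfolio selection. *Journal of Finance* 7, 1952.

[10] M. Noguer i Alonso. Anticipatory portfolio optimization. arXiv:2606.04258, 2026.

[11] T. Pohlschmidt and S. Zhu. Ex ante and scenario-conditional value of information in dynamic portfolio choice. arXiv:2610.14821, 2026.

[12] D. W. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

[13] W. M. Wonham. Some applications of stochastic differential equations to optimal nonlinear filtering. *SIAM Journal on Control* 2, 1964.

[14] Y. Zhang, Z. Jin, J. Wei and G. Yin. Mean-variance portfolio selection with dynamic attention behavior in a hidden Markov model. arXiv:2205.08743, 2022.

[15] W. Zhong. Optimal dynamic information acquisition. *Econometrica* 90, 2022.

[16] X. Y. Zhou and D. Li. Continuous-time mean-variance portfolio selection: a stochastic LQ framework. *Applied Mathematics and Optimization* 42, 2000.

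## Appendix A. Proof of Theorem 5

For $k\ge0$ let
$$
\psi(k)=\max_{p\le\ell\le1}\big[\chi(\ell)-2k(\ell-p)\big]=\int_p^1\big(\chi'(\ell)-2k\big)^+d\ell .
$$
The second equality uses the concavity of $\chi$. Thus $\psi\ge0$, and $\psi(k)=0$ for $k\ge\chi'(p)/2$. Integrating the second expression in $k$, and maximizing $k$ times the first, we get
$$
p\int_0^\infty\psi(k)\,dk=2A,\qquad p\max_{k\ge0}k\psi(k)=2B. \tag{13}
$$

*The upper bound.* By (A2), $p_s=p$ and $\rho(p)>0$. Write $\rho_s=\rho(\varphi_s)$. Since $\mathsf P(\varphi_s\ge p)>0$, we have $\mathsf E\rho_s=pb_s>0$. Define
$$
\ell_s=\frac{\mathsf E[\rho_s\varphi_s]}{\mathsf E\rho_s},\qquad\text{so that}\qquad\mathsf{Cov}(\rho_s,\varphi_s)=pb_s(\ell_s-p).
$$
This covariance is nonnegative because $\rho$ is nondecreasing. So $\ell_s\in[p,1]$.

Apply Jensen's inequality to $f$ under the probability with density $\rho_s/\mathsf E\rho_s$:
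$$
p\ge\mathsf E\big[\varphi_s;\rho_s>0\big]=\mathsf E\big[\rho_sf(\varphi_s);\rho_s>0\big]\ge pb_sf(\ell_s).
$$
Since $\rho(p)=p/f(p)$, it follows that $\mathsf E\rho_s-\rho(p)\le pb_s\chi(\ell_s)$. The integrand in (8) is therefore at most
$$
pb_s\big[\chi(\ell_s)-2\kappa_s(\ell_s-p)\big]\le pb_s\psi(\kappa_s).
$$
By (7),
$$
p\int_0^Tb_s\psi(\kappa_s)\,ds=p\int_0^{\kappa_0}\psi(k)\,dk+pq\int_0^T\kappa_s\psi(\kappa_s)\,ds. \tag{14}
$$
By (13), this is at most $2A+2BqT$, which proves (11).

*Part 1.* By strict concavity, the maximizer $\ell^*(k)$ in $\psi(k)$ is unique, continuous and nonincreasing. Solve
$$
-\kappa'=\frac1{f(\ell^*(\kappa))}-q\kappa,\qquad\kappa_T=0,
$$
backward in time. The right side is a continuous nonincreasing function of $\kappa$ and is positive at $0$. So a solution exists on $[0,T]$ and is nonincreasing in time.

Then $\ell_t=\ell^*(\kappa_t)$ is continuous and nondecreasing, and (7) holds with $b_t=1/f(\ell_t)$. By Lemma 4, $2\gamma\mathcal V(\pi_n)$ converges to the quantity (14). Since $b_t\ge1/f(p)$, the hypothesis gives
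$$
\kappa_0\ge\frac{|f'(p)|}{2f(p)}=\frac{\chi'(p)}2 .
$$
So the first term on the right of (14) equals $2A$. The second is nonnegative.

*Part 2.* Let $\ell$ attain the maximum defining $B$. Scale the premia so that
$$
b=\frac1{f(\ell)}=\frac{q\chi(\ell)}{4(\ell-p)}.
$$
Apply Lemma 4 with this constant threshold. We have $2\kappa_s(\ell-p)=\frac12\chi(\ell)(1-e^{-q(T-s)})$, so the limit in (9) is
$$
\frac{pb\chi(\ell)}2\int_0^T\big(1+e^{-q(T-s)}\big)ds=2B\big(qT+1-e^{-qT}\big).\qquad∎
$$

## Appendix B. Proof of Theorem 6

Here $S(\varphi)=s_2+c\varphi$ with $s_2\ge0$ and $c>0$, and (A1) holds. Put
$$
a_t=\mathsf ES_t,\qquad\beta_t=\frac{\mathsf ES_t^2}{a_t}\ge a_t,\qquad v_t=\mathsf{Var}S_t=a_t(\beta_t-a_t).
$$
Since $\beta_t\ge s_2$,
$$
b_t=c\,\frac{a_t\beta_t-s_2^2}{a_t-s_2}\ge c\beta_t.
$$
The Cauchy–Schwarz inequality gives $\mathsf ES_t^3\ge a_t\beta_t^2$. Hence
$$
c\,\mathsf{Cov}(\rho(\varphi_t),\varphi_t)=\mathsf{Cov}(S_t^2,S_t)\ge\beta_tv_t.
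$$
With $k_s=\int_s^Te^{-q(t-s)}\beta_t\,dt$, inequality (8) now yields
$$
2\gamma\mathcal V\le\int_0^TI_s\,ds,\qquad I=a(\beta-a)(1-2\beta k).
$$

Let $z=2ak$ and $w=a/\beta\in(0,1]$. Since $w+z/w\ge2\sqrt z$, and $I\le0$ when $z\ge1$,
$$
I=a\beta(1-w)(1-z/w)\le a\beta\big((1-\sqrt z)^+\big)^2 .
$$
Moreover,
$$
2a\beta=(q+a'/a)z-z',\qquad q+a'/a=qS(\bar p)/a\ge0 .
$$
We have $\int_0^1(1-\sqrt z)^2dz=1/6$ and $\max_{0\le z\le1}z(1-\sqrt z)^2=1/16$. As $z_T=0$, for every $t_0\in[0,T]$ we obtain
$$
\int_{t_0}^TI_s\,ds\le\frac1{12}+\frac1{32}\Big(qT+\log\frac{a_T}{a_{t_0}}\Big). \tag{15}
$$

If $p\ge\bar p$, then $a$ is nonincreasing, and $t_0=0$ gives the first claim. For sharpness take $\theta_2=0$ and $p=\bar p\le1/2$. Then $A=(1-p^3)/24$ and $B=1/64$. Apply Theorem 5 and let $p\to0$.

Now let $p<\bar p$, so that $q>0$ and $a$ is increasing. Then $k_s\ge a_s(1-e^{-q(T-s)})/q$. Using $1-e^{-y}\ge y/(1+y)$,
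$$
I_s\le a_s\beta_s(1-2\beta_sk_s)^+\le\frac{a_s}{8k_s}\le\frac18\Big(q+\frac1{T-s}\Big).
$$
Take $t_0=T/(4+4qT)$. Then $\int_0^{t_0}I_s\,ds\le1/24$, and
$$
\frac{a_T}{a_{t_0}}\le\frac{1-e^{-qT}}{1-e^{-qt_0}}\le\min(1,qT)\Big(5+\frac4{qT}\Big)\le9 .
$$
Since $\frac1{24}+\frac1{12}+\frac{\log9}{32}<\frac15$, inequality (15) gives $2\gamma\mathcal V\le\frac15+\frac{qT}{32}$. ∎

## Appendix C. Proof of Theorem 9

Let $y_*=1/\sqrt2$ and define
$$
\Phi(y)=\begin{cases}1-y/\sqrt2,&0\le y\le y_*,\\ \tfrac12e^{1/2-y^2},&y\ge y_*.\end{cases}
$$
The first expression is the tangent to the second at its inflection point. So $\Phi$ is convex and $C^2$, with $\Phi(0)=1$ and $\Phi(y)\ge\frac12e^{1/2-y^2}$.

Put $y_t=S_t\sqrt{T-t}$. For $t<T$, Itô's formula gives
$$
d\Phi(y_t)=\big(S_t^2\Phi(y_t)+\Delta_t\big)dt+\tfrac12(T-t)\Phi''(y_t)\,d\langle S\rangle_t+\sqrt{T-t}\,\Phi'(y_t)\,dS_t, \tag{16}
$$
where
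$$
0\le\Delta_t=\frac{y_t\big((y_*-y_t)^+\big)^2}{\sqrt2\,(T-t)}\le\frac{S_t}{2\sqrt{2(T-t)}} .
$$

*The upper bound.* Fix $c\in\mathbb R$. The processes $X$ and $S$ have zero covariation. By (16), the drift of $((c-X_t)^+)^2\Phi(y_t)$ is at least
$$
\Phi(y_t)I_{\{X_t<c\}}\big(\sigma u_t-S_t(c-X_t)\big)^2\ge0 .
$$
This process is dominated by the integrable variable $\sup_t(c-X_t)^2$, so it is a submartingale. Write $Z=X_T-C\le X_T$ and $P=\Phi(S_0\sqrt T)$. Then
$$
\mathsf E(c-Z)^2\ge\mathsf E\big((c-X_T)^+\big)^2\ge P\big((c-x)^+\big)^2.
$$
For every square integrable $Z$,
$$
\mathsf EZ-\frac\gamma2\mathsf{Var}Z=\max_c\Big[c-\frac1{2\gamma}-\frac\gamma2\mathsf E(c-Z)^2\Big]. \tag{17}
$$
It follows that $J_0\le x+(1/P-1)/(2\gamma)$. Since $1/P\le2e^{S_0^2T-1/2}$, the bound follows.

*Sharpness.* Take $C=0$, an attention rule as in Definition 1, and $c>x$. The portfolio $u=S(c-X)/\sigma$ is nonnegative and gives
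$$
c-X_T=(c-x)\exp\Big(-\tfrac32R-\int_0^TS\,dW_1\Big),\qquad\mathsf E(c-X_T)^2=(c-x)^2\,\mathsf Ee^{-R}.
$$
By (17), the choice $c=x+1/(\gamma\mathsf Ee^{-R})$ has value at least $x+(1/\mathsf Ee^{-R}-1)/(2\gamma)$. It remains to bring $\mathsf Ee^{-R}$ close to $P$, which equals $\frac12e^{1/2-S_0^2T}$ when $S_0^2T\ge1/2$.

Take two regimes with $S(\varphi)=\Theta\varphi$ and $p\Theta=S_0$. Apply Lemma 4 with
$$
\ell_t=\max\Big\{p,\ \min\Big\{1,\frac{y_*}{\Theta\sqrt{T-t}}\Big\}\Big\}.
$$
While $\ell_t=p$, the belief stays at $p$ and $y_t\ge y_*$. Afterwards $y_t\le y_*$. So the $\Phi''$ term in (16) vanishes throughout. Multiplying by $\exp(-\int_0^tS^2dr)$ and taking expectations gives
$$
\mathsf Ee^{-R}\le P+\mathsf E\int_0^T\Delta_t\,dt .
$$

On $\{T-t\ge1/(2\Theta^2)\}$, the process $\Delta_t$ is bounded and vanishes when $\varphi_t\in\{0,\ell_t\}$. By Lemma 4, this part of the integral tends to zero as $n\to\infty$. The remaining part is at most
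$$
S_0\int_0^{1/(2\Theta^2)}\frac{d\tau}{2\sqrt{2\tau}}=\frac p2 .
$$
Letting $n\to\infty$, and then $p\to0$ with $S_0$ fixed, completes the proof. ∎
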